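\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Ericson's Gaussian Law for Wigner Hamiltonians with Any Number of
Channels:\\ Range of Validity and Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When resonances overlap strongly, off--diagonal scattering--matrix elements
are expected to be Gaussian. This was recently derived for Gaussian
Hamiltonians whose dimension $N$ is sent to infinity before the overlap
parameter $\Xi$. We remove both restrictions. We consider Wigner
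Hamiltonians with stretched--exponential tails and any degree of
time--reversal violation between the orthogonal and the unitary class. The
energy lies in the bulk, and there are up to $N$ channels with bounded,
orthogonal, deterministic coupling vectors, real except in the unitary
class. We prove that Ericson's law holds whenever $\Xi\to\infty$ and
$\Xi/N\to0$, with an error bound whose constant depends neither on $N$ nor
on the number of channels. The condition $\Xi/N\to0$ is sharp. For point
contacts we find the limit law also when $\Xi$ is of order $N$. It is the
convolution of a Gaussian with the law of one rescaled element of the
Hamiltonian, and it differs from Ericson's law even for the Gaussian
Orthogonal Ensemble.
\end{abstract}
\maketitle

\textit{Introduction} --- Ericson predicted that a transition amplitude
$S_{ab}$ built from many overlapping resonances is an isotropic complex
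Gaussian, so that the cross section is exponentially
distributed~\cite{Ericson,AWM}. K\"ohnes, Che, Dietz and Guhr~\cite{KCDG}
derived this law for the Gaussian Unitary Ensemble (GUE). They expanded the
exact supersymmetry result of Ref.~\cite{Kumar} in the inverse overlap
parameter $1/\Xi$ and also obtained a first correction. K\"ohnes and Guhr
then treated the orthogonal (GOE) and the symplectic
ensemble~\cite{KG1,KG4}. The influence of time--reversal violation on the
distributions is studied in Ref.~\cite{GAG}. In these works the Hamiltonian
is Gaussian, and its dimension $N$ tends to infinity at a fixed number of
channels.

Two neighboring situations have also been studied. For a fixed number of
channels there are results beyond the Gaussian ensembles~\cite{Brouwer,FKN},
see the review~\cite{FS} and, for resolvent blocks of random graphs,
Ref.~\cite{ER}. For a number of channels proportional to $N$, averages and
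two--point functions were calculated for the GOE~\cite{LSSS}. Neither
determines how far Ericson's law extends when the Hamiltonian has no
rotation invariance and the number of channels grows with $N$. We address
this question with one estimate that holds for all $N$ and all channel
numbers.

\textit{Scattering process} --- The $S$ matrix of $M$ channels coupled to an
$N\times N$ Hamiltonian $H$ is~\cite{VWZ}
\begin{equation}\label{S}
S_{ab}=\delta_{ab}-2\pi i\,W_a^\dagger(E-H+iV)^{-1}W_b ,\qquad
V=\pi\sum_{c=1}^M W_cW_c^\dagger=\sum_{c=1}^M\gamma_cw_cw_c^\dagger ,
\end{equation}
with $W_c=\sqrt{\gamma_c/\pi}\,w_c$. If the inverse does not exist, $S$ is
the limit from $E+i0$. We fix a constant $A\ge1$ and assume the following.

(I) The $w_c$ are deterministic and orthonormal, $2\le M\le N$,
$0<\gamma_c\le A$ and $|E|\le2-1/A$.

\textit{Heidelberg approach with Wigner Hamiltonians} --- We write $\E$ for
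the ensemble average, $\|\cdot\|_p$ for the $L^p$ norm of a random variable
and $\av{\cdot}=N^{-1}\mathrm{Tr}$. Our second assumption replaces the
Gaussian ensembles.

(II) $H$ is Hermitean, the $H_{ij}$ with $i\le j$ are independent and
centered, and $\|\sqrt N H_{ij}\|_p\le Ap^A$ for all $p\ge1$. For $i\ne j$,
\begin{equation}
\E|H_{ij}|^2=1/N,\qquad \E H_{ij}^2=\kappa/N,\qquad 0\le\kappa\le1 .
\end{equation}
If $\kappa\ne0$, the $w_c$ are real.

The value $\kappa=1$ is the orthogonal class and $\kappa=0$ the unitary
class. All data except $A$ may depend on $N$, so the crossover between the
two classes is included. The elements need not be identically distributed,
and they may be discrete. We denote by $\kappa_3$ the maximum of
$N^{3/2}|\E H_{ij}^3|$ and $N^{3/2}|\E H_{ij}^2\bar H_{ij}|$ over $i\ne j$.

\textit{Ericson regime at finite dimension} --- With many channels, the
coupling changes the mean resolvent. For $z=E+i\eta$, $0\le\eta\le1$, let
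$m$ be the solution of
\begin{equation}\label{Dyson}
m=\av{\cM},\qquad \cM=-(z+m+iV)^{-1},\qquad \Im m\ge0 ,
\end{equation}
and let $\mu_c=-(z+m+i\gamma_c)^{-1}$. By \textit{Appendix A}, $m$ is unique
and Lipschitz in $\eta$, and $\Im m$ and the $|\mu_c|$ lie between two
positive constants. At $\eta=0$ we put $\rho=\Im m$ and
\begin{equation}\label{T}
T_c=1-|1+2i\gamma_c\mu_c|^2=4\rho\gamma_c|\mu_c|^2,\qquad
\Xi=\frac1{2\pi}\sum_{c=1}^MT_c,\qquad
\theta=\frac{\pi\Xi}{2\rho^2N}=\frac{\av{V|\cM|^2}}{\rho}=1-\av{|\cM|^2}.
\end{equation}
The last equality is the imaginary part of Eq.~\eqref{Dyson}. Thus
$\theta\in(0,1)$ is comparable to $\Xi/N$ and to $\av V$. Since
$1+Em+m^2=-i\av{V\cM}=O(\theta)$, the $T_c$ are the usual transmission
coefficients up to factors $1+O(\theta)$. For $a\ne b$, still at $\eta=0$,
we define the rescaled amplitude $X$ and two further quantities by
\begin{equation}\label{X}
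S_{ab}=\frac{i\mu_a\mu_b}{|\mu_a\mu_b|}\sqrt{\frac{T_aT_b}{2\pi\Xi}}\;X,
\qquad h=-\sqrt N\,w_a^\dagger Hw_b,\qquad
\varpi=\frac{\theta\kappa^2\av{\cM^2}}{1-\kappa\av{\cM^2}} .
\end{equation}
Ericson's law says that $X$ is a standard complex Gaussian,
\textit{i.e.}, that $R(k)=\E\,e^{i\Re(\bar kX)}$ equals $e^{-|k|^2/4}$.

We want to prove this law without an order of limits, and to find what
replaces it when it fails. Both follow from one statement.

\begin{theorem}
Assume (I) and (II). For every $\varepsilon>0$ there is a constant $C$,
depending only on $A$ and $\varepsilon$, such that for all $a\ne b$ and
$k\in\mathbb C$
\begin{equation}\label{main}
\Bigl|R(k)-\exp\Bigl(-\frac{(1-\theta)|k|^2+\Re(\varpi\bar k^2)}4\Bigr)\,
\E\,e^{i\sqrt\theta\Re(\bar kh)}\Bigr|
\le C(1+|k|)^4\bigl(\Xi^{-1/2+\varepsilon}+\Delta\bigr),
\end{equation}
where
\begin{equation}
\Delta=\theta\sum_{i=1}^N|w_{ai}w_{bi}|^2
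+\kappa_3\sqrt{\frac\theta N}\,\sum_{i=1}^N\bigl(|w_{ai}|+|w_{bi}|\bigr).
\end{equation}
For $\varepsilon>1/2$ we require $\Xi\ge1$.
\end{theorem}

The first factor in the approximation is a Gaussian characteristic function,
because $|\av{\cM^2}|\le1-\theta$ implies $|\varpi|\le1-\theta$. The theorem
does not cover symplectic symmetry, and its error is too large to resolve
the $1/\Xi$ correction of Ref.~\cite{KCDG}.

\textit{Integration by parts and starting point} --- For $\eta>0$ let
\begin{equation}
G=(H-z-iV)^{-1},\qquad s=\av G,\qquad Z=G-\cM,\qquad G_{xy}=x^\dagger Gy .
\end{equation}
An index $i$ or $j$ stands for a basis vector. The symbol $G^\#$ denotes $G$
or $G^\dagger$ and, if $\kappa\ne0$, also their transposes. In the latter
case $V$ is real and symmetric. We have $\|G\|\le1/\eta$ and
\begin{equation}\label{Ward}
G=\cM-\cM(H+m)G,\qquad
\eta|G^\#x|^2+|V^{1/2}G^\#x|^2=|\Im G^\#_{xx}| .
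\end{equation}
The second relation is the Ward identity, which expresses flux conservation.

All functions of $H$ are regarded as functions on the complex Hermitean
matrices. For $i\ne j$, $\partial_{ij}$ and $\partial_{ji}$ are the
Wirtinger derivatives with respect to $H_{ij}$ and $\bar H_{ij}$, while
$\partial_{ii}$ is a real derivative. Thus
$\partial_{ij}G_{xy}=-G_{xi}G_{jy}$. The same rule holds for $G^\dagger$,
and for $G^T$ with $i$ and $j$ exchanged. For smooth bounded $\Phi_{ij}$
with bounded derivatives we define a remainder $\cR$ by
\begin{equation}\label{IBP}
\sum_{i,j}\E\,H_{ij}\Phi_{ij}
=\frac1N\sum_{i,j}\E\,(\partial_{ji}+\kappa\partial_{ij})\Phi_{ij}
+\cR[\Phi_{ij}] .
\end{equation}
This is the cumulant expansion of Ref.~\cite{KKP}.

Our large parameter is $n=N\theta\le N$, which is comparable to $\Xi$. We
may assume $n\ge1$, since Eq.~\eqref{main} is trivial otherwise. We write
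$Y\prec\phi$ or $Y=O_\prec(\phi)$ if $\|Y\|_p\le C_{p,\delta}n^\delta\phi$
for all $p\ge1$ and $\delta>0$. The tolerance is a small power of $n$, not
of $N$ as in the usual isotropic local laws~\cite{KY,BEKYY}. This is what
allows $\Xi$ to grow arbitrarily slowly. We fix $0<\varepsilon\le1/4$.
Constants may depend on $A$, $\varepsilon$, $\delta$ and, unless stated
otherwise, on $p$.

\begin{proposition}\label{P1}
Let $\eta=n^\varepsilon/N$. Uniformly in deterministic unit vectors $x,y$,
\begin{equation}
\|G_{xy}\|_p\le C_p,\qquad Z_{xy}\prec n^{-1/2},\qquad
|G^\#x|^2\prec1/\theta,\qquad \|G\|\prec Nn^{-1/2}.
\end{equation}
\end{proposition}

The proof is in \textit{Appendices B} and \textit{C}. The Ward identity
alone would give only $|G^\#x|^2\prec1/\eta$. The proposition says that the
channels damp the resolvent like a uniform absorption of strength $\theta$,
although $V$ may have small rank.

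\textit{Derivation of the distribution} --- Let $\eta=n^\varepsilon/N$,
$x=w_a$ and $y=w_b$. In this derivation $m$, $\cM$ and $\mu_c$ are taken at
$z$. They differ from their values at $E$ by $O(\eta)=O(n^{-1/2})$. We split
off the term linear in $H$ and define
\begin{equation}\label{Y}
Y=\sqrt n\Bigl(\frac{G_{xy}}{\mu_a\mu_b}+H_{xy}\Bigr)
=-\frac{\sqrt n}{\mu_b}\bigl((H+m)Z\bigr)_{xy} .
\end{equation}
The second form follows from Eq.~\eqref{Ward}, as $x$ and $y$ are orthogonal
eigenvectors of the normal matrix $\cM$. For $0\le t\le1$ put
\begin{equation}\label{U}
U=tY+\sqrt\theta\,h,\qquad F=e^{i\Re(\bar kU)},\qquad
\partial_{ij}U=-\sqrt n\Bigl(t\,\frac{G_{xi}G_{jy}}{\mu_a\mu_b}
+(1-t)\bar x_iy_j\Bigr).
\end{equation}
The following estimates are proved in \textit{Appendix D}.

\begin{proposition}\label{P2}
Uniformly in $t$ and $k$, the second line for $\kappa\ne0$ only,
\begin{align}
\E\bigl[\bigl(\theta(G^\dagger G)_{yy}-|\mu_b|^2\bigr)F\bigr]
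&\prec(1+|k|)^2n^{-1/2},\label{P2a}\\
\E\Bigl[\Bigl(\theta(G^TG)_{yy}
-\frac{\theta\mu_b^2}{1-\kappa\av{\cM^2}}\Bigr)F\Bigr]
&\prec(1+|k|)^2n^{-1/2},\label{P2b}\\
\sqrt n\,\bigl|\cR[\bar x_iZ_{jy}F]\bigr|
&\le C(1+|k|)^3\bigl(n^{\varepsilon-1/2}+\Delta\bigr).\label{P2c}
\end{align}
\end{proposition}

We calculate $\E[YF]$ from Eqs.~\eqref{Y} and~\eqref{IBP} with
$\Phi_{ij}=\bar x_iZ_{jy}F$. The derivatives of $Z_{jy}$, together with the
term $mZ_{xy}=mG_{xy}$, give $F$ times
\begin{equation}
(m-s)G_{xy}-\frac\kappa N(G^TG)_{xy}\prec\frac1n .
\end{equation}
The derivatives
$\partial F=\frac i2(\bar k\,\partial U+k\,\partial\bar U)F$ lead to four
sums. In those with $\partial_{ji}U$ and $\kappa\partial_{ij}\bar U$, the
sum over $i$ produces $G_{xy}$, its conjugate, or $x^\dagger y=0$. The sum
over $j$ is $O_\prec(1/\theta)$ by the Cauchy--Schwarz inequality. With the
prefactor $\sqrt n/N=\theta/\sqrt n$, these two contributions are
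$O_\prec(1/n)$. The other two are
\begin{align}
\frac1N\sum_{i,j}\bar x_iZ_{jy}\,\partial_{ji}\bar U
&=-\frac\theta{\sqrt n}\Bigl(t\,
\frac{(G^\dagger Z)_{yy}G^\dagger_{xx}}{\bar\mu_a\bar\mu_b}+(1-t)Z_{yy}\Bigr)
=-\frac{t\theta}{\sqrt n}\,\frac{(G^\dagger G)_{yy}-|\mu_b|^2}{\bar\mu_b}
+O_\prec\Bigl(\frac1n\Bigr),\\
\frac\kappa N\sum_{i,j}\bar x_iZ_{jy}\,\partial_{ij}U
&=-\frac{\kappa\theta}{\sqrt n}\Bigl(t\,
\frac{(G^TZ)_{yy}G_{xx}}{\mu_a\mu_b}+(1-t)Z_{yy}\Bigr)
=-\frac{\kappa t\theta}{\sqrt n}\,\frac{(G^TG)_{yy}-\mu_b^2}{\mu_b}
+O_\prec\Bigl(\frac1n\Bigr).
\end{align}
Proposition~\ref{P2} now yields
\begin{equation}\label{Stein}
\E[YF]=\frac{it}2\bigl((1-\theta)k+\varpi\bar k\bigr)\E F
+O\bigl((1+|k|)^3(n^{\varepsilon-1/2}+\Delta)\bigr).
\end{equation}
Replacing $k$ by $-k$ and conjugating gives $\E[\bar YF]$. Hence
\begin{equation}
\frac{d}{dt}\E F=-\frac t2\bigl((1-\theta)|k|^2+\Re(\varpi\bar k^2)\bigr)\E F
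+O\bigl((1+|k|)^4(n^{\varepsilon-1/2}+\Delta)\bigr).
\end{equation}
The quadratic form is nonnegative, so integration from $t=0$ to $t=1$ does
not amplify the error. This proves Eq.~\eqref{main} with $X$ replaced by
$\sqrt n\,G_{xy}/(\mu_a\mu_b)$.

It remains to reach the real axis. By Proposition~\ref{P1},
$\eta\|G\|\prec n^{\varepsilon-1/2}$. Therefore $\eta\|G\|\le1/2$ outside an
event of probability $O(1/n)$. Then $H-E-iV$ is invertible, with inverse
$G(E)=G-i\eta\,G(1+i\eta G)^{-1}G$, and
\begin{equation}
\sqrt n\,|G_{xy}(E)-G_{xy}|\le2\sqrt n\,\eta\,|G^\dagger x|\,|Gy|
\prec n^{\varepsilon-1/2}.
\end{equation}
By Eqs.~\eqref{S}, \eqref{T} and~\eqref{X}, $X$ is
$\sqrt n\,G_{xy}/(\mu_a\mu_b)$ taken at $\eta=0$. As $\varepsilon$ is
arbitrarily small, the theorem follows.\qed

\textit{Universal Gaussian and its breakdown} --- We always have
$\Delta\le C\sqrt\theta$ and $\E|h|^2\le C$. Moreover
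$|\varpi|\le C\theta$ by Eq.~\eqref{gap}. The theorem and L\'evy's
continuity theorem therefore give the universal law.

\begin{corollary}\label{C1}
Under (I) and (II), for $0<\varepsilon\le1/2$,
\begin{equation}
\bigl|R(k)-e^{-|k|^2/4}\bigr|
\le C(1+|k|)^4\bigl(\Xi^{-1/2+\varepsilon}+\sqrt{\Xi/N}\bigr).
\end{equation}
In particular, $X$ converges in distribution to a standard complex Gaussian
along every sequence with $\Xi\to\infty$ and $\Xi/N\to0$.
\end{corollary}

For the GUE and $N\to\infty$ taken first, this is the Gaussian of
Ref.~\cite{KCDG}, with variance $T_aT_b/(4\pi\Xi)$ for the real and the
imaginary part of $S_{ab}$. No lower bound on any $T_c$ is needed, and $M$
may be as large as $N$ if the channels are weak. When $\Xi$ is of order $N$,
the shape of the two observed contacts matters.

\begin{corollary}\label{C2}
Consider a sequence satisfying (I) and (II) with $\Xi\to\infty$.

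(i) Point contacts. Let $w_a=e_1$ and $w_b=e_2$, and let the law of
$\xi=\sqrt NH_{12}$ be fixed. If $\theta$ and $\av{\cM^2}$ converge, with
limits denoted by the same symbols, then
\begin{equation}\label{conv}
X\longrightarrow X_\infty=-\sqrt\theta\,\xi+Y_\infty
\end{equation}
in distribution. Here $Y_\infty$ is a centered Gaussian independent of
$\xi$, with $\E|Y_\infty|^2=1-\theta$ and $\E Y_\infty^2=\varpi$. Along the
whole sequence, Ericson's law holds if and only if $\Xi/N\to0$ or $\xi$ is a
standard complex Gaussian.

(ii) An extended contact. If $\kappa=\kappa_3=0$ and $\max_i|w_{ai}|\to0$,
then Ericson's law holds without any condition on $\Xi/N$.
\end{corollary}

\begin{proof}
Since $2\pi\Xi\le N$, we have $N\to\infty$. In (i), $h=-\xi$ and
$\Delta=O(N^{-1/2})$, which gives Eq.~\eqref{conv} and the sufficiency of
either condition. Conversely, suppose that Ericson's law holds, and take a
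convergent subsequence with limit $\theta>0$. By Cram\'er's theorem,
independent summands of a Gaussian vector are Gaussian, so $\xi$ is
Gaussian. Furthermore $\E X_\infty^2=\kappa\theta/(1-\kappa\av{\cM^2})$ must
vanish, so $\E\xi^2=\kappa=0$.

In (ii), $\Delta\le\sum_i|w_{ai}w_{bi}|^2\to0$. Up to errors of the order of
this sum, $\E|h|^2=1$ and $\E h^2=(w_a^\dagger w_b)^2=0$. The coefficients
$\bar w_{ai}w_{bj}$ in $h$ are uniformly small. By Lyapunov's central limit
theorem, $h$ tends to a standard complex Gaussian, and Eq.~\eqref{main}
gives the claim.
\end{proof}

A limit of the form ``matrix element plus independent Gaussian'' is known
for the resolvent of a Wigner matrix away from the spectrum and for
outliers~\cite{CDF,PRS,KY}. In our setting this corresponds to $V$ being a
fixed multiple of the identity. The theorem holds at real energy for a
damping of any rank. It identifies the weight of the nonuniversal part as
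$\theta=\pi\Xi/(2\rho^2N)$.

\textit{Cross--section distribution} --- The cross section
$\sigma_{ab}=|S_{ab}|^2$, divided by the Hauser--Feshbach value
$T_aT_b/(2\pi\Xi)$~\cite{HF}, is $\widetilde\sigma_{ab}=|X|^2$. In the
situations of Corollaries~\ref{C1} and~\ref{C2}(ii), its limit law has the
density $e^{-\widetilde\sigma}$. For point contacts the limit is
$|X_\infty|^2$. It still has mean one. Adding the cumulants in
Eq.~\eqref{conv} gives
\begin{equation}\label{var}
\operatorname{var}|X_\infty|^2=1+\theta^2\bigl(\E|\xi|^4-2-\kappa^2\bigr)
+\frac{\kappa^2\theta^2}{|1-\kappa\av{\cM^2}|^2},
\end{equation}
while the exponential law has variance one. These are moments of the limit
law. We do not claim convergence of the moments of $X$.

\textit{An explicit example} --- Take $E=0$, $M=fN$ and
$\gamma_c=\sqrt{1-f/2}$. Then $m=i\sqrt{1-f/2}$ solves Eq.~\eqref{Dyson},
all channels have $T_c=1$, and
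\begin{equation}
\theta=\frac f{4-2f},\qquad \av{\cM^2}=\theta-1 .
\end{equation}
For the GOE, Eq.~\eqref{var} equals $1+\theta^2/(2-\theta)^2$. For random
signs it is smaller by $2\theta^2$. At $f=1$ the two values are $10/9$ and
$11/18$.

The case $f=1$ allows an independent check. There $S$ is the function
$(H+i\gamma)/(H-i\gamma)$ of $H$, with $\gamma^2=1/2$. For the GOE, averaging
over eigenvectors shows that $N\E S_{ab}^2$ tends to the semicircle average
of $(\lambda+i\gamma)^2/(\lambda-i\gamma)^2$, which is $-1/3$. This agrees
with $\E X_\infty^2=1/3$ and the phase $-i$ in Eq.~\eqref{X}.

\textit{Conclusion} --- For Wigner Hamiltonians and couplings satisfying (I)
and (II), Ericson's law holds in the whole range $1\ll\Xi\ll N$. It needs
neither Gaussian matrix elements nor a particular order of limits. The upper
end of this range cannot be moved. When $\Xi$ is of order $N$, a fraction
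$\theta$ of the variance of the limiting amplitude between two point
contacts comes from the single matrix element that connects them. The
symplectic class and the $1/\Xi$ correction at finite $N$ are not treated
here.

\section*{Endmatter}

\textit{Appendix A: Stability of the mean resolvent} --- Put $\gamma_c=0$
for $M<c\le N$. In this appendix $\av\cdot$ is the mean over $c=1,\dots,N$,
and $c_0,c_1>0$ depend only on $A$.

\begin{lemma}\label{L1}
Let $0\le\eta\le1$. Let $G_1,\dots,G_N$ be complex numbers with mean $s$,
$\Im s\ge0$. Put $\cD_c=1+(z+s+i\gamma_c)G_c$ and
$\cE=\av{|\cD_c|(1+|G_c|)}$. Then $\Im s+\cE\ge c_0$, and every solution $m$
of Eq.~\eqref{Dyson} satisfies $|s-m|\le C(1+|s|)\cE$.
\end{lemma}

\begin{proof}
The imaginary part of $\av{\cD_c\bar G_c}$ gives
\begin{equation}\label{im}
\av{(\eta+\Im s+\gamma_c)|G_c|^2}\le\Im s+\cE .
\end{equation}
The two roots of $1+zs+s^2$ have imaginary parts at least $c_1$ and at most
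$-c_1$. Since $1+zs+s^2=\av{\cD_c}-i\av{\gamma_cG_c}$, we obtain
$c_1(c_1-\Im s)\le\cE+\sqrt{A(\Im s+\cE)}$. This proves the first claim.
Applied to $G_c=\mu_c$, where $\cE=0$, it gives $\Im m\ge c_0$, and
Eq.~\eqref{im} gives $\av{|\mu_c|^2}\le1$. Hence $|m|\le1$ and
$1/C\le|\mu_c|\le C$.

Next, $G_c-\mu_c=\mu_c((s-m)G_c-\cD_c)$ implies
$(s-m)(1-\av{\mu_cG_c})=-\av{\mu_c\cD_c}$. We use
\begin{equation}
2\Re\bigl(1-\av{\mu_cG_c}\bigr)=\bigl(1-\av{|\mu_c|^2}\bigr)
+\bigl(1-\av{|G_c|^2}\bigr)+\av{|\bar\mu_c-G_c|^2}.
\end{equation}
The last term is at least $|\bar m-s|^2\ge c_0^2$. Multiplying by $\Im s$
and using Eq.~\eqref{im}, we get
$c_0^2\Im s\le2\Im s\,|1-\av{\mu_cG_c}|+\cE$. Multiplication by $|s-m|$ now
gives $(\Im s+\cE)|s-m|\le C(1+|s|)\cE$, and the first claim completes the
proof.
\end{proof}

For $\eta>0$, Eq.~\eqref{Dyson} has a solution by Brouwer's theorem on the
half disk $\Im m\ge0$, $|m|\le1/\eta$. The lemma with $G_c=\mu_c(z')$ shows
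uniqueness and $|m(z)-m(z')|\le C|z-z'|$. Hence the solution extends to
$\eta=0$. Finally,
$\Re\av{\cM^2}=\av{|\mu_c|^2}-2\av{(\Im\mu_c)^2}\le1-2c_0^2$, so that
\begin{equation}\label{gap}
|1-\kappa\av{\cM^2}|\ge\min(1,2c_0^2).
\end{equation}

\textit{Appendix B: One resolvent} --- Let $1/N\le\eta\le1$. For a given
pair $i,j$ and $0\le\tau\le1$, let $H^\tau$ be $H$ with $H_{ij}$ and
$H_{ji}$ multiplied by $\tau$. Put $\xi_{ij}=1+\sqrt N|H_{ij}|$. Let
$[\Phi_{ij}]_r$ be $\xi_{ij}^4$ times the largest modulus of an $r$-th
derivative of $\Phi_{ij}$ in $\partial_{ij},\partial_{ji}$, taken over all
$H^\tau$. We expand both sides of Eq.~\eqref{IBP} by Taylor's formula around
$H_{ij}=0$ and use independence. This gives
\begin{align}
|\cR[\Phi_{ij}]|&\le\frac CN\sum_i\E[\Phi_{ii}]_1
+\frac C{N^{3/2}}\sum_{i\ne j}\E[\Phi_{ij}]_2,\label{R2}\\
|\cR[\Phi_{ij}]|&\le\frac CN\sum_i\E[\Phi_{ii}]_1
+\frac1{N^{3/2}}\sum_{\partial^2}\Bigl|\sum_{i\ne j}
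c_{ij}\,\E\,\partial^2\Phi_{ij}\Bigr|
+\frac C{N^2}\sum_{i\ne j}\E[\Phi_{ij}]_3 .\label{R3}
\end{align}
Here $\partial^2$ runs over $\partial_{ij}^2$, $\partial_{ij}\partial_{ji}$
and $\partial_{ji}^2$. The corresponding $c_{ij}$ are deterministic
multiples of third moments, with $|c_{ij}|\le\kappa_3$.

To control the resolvent $G^\tau$ of $H^\tau$, we iterate
$G^\tau=G+G(H-H^\tau)G^\tau$ three times and use $\|G^\tau\|\le N$. For unit
vectors $x,y$ this gives the first of the bounds
\begin{equation}\label{pert}
\begin{split}
|G^\tau_{xy}-G_{xy}|&\le\frac{C\xi_{ij}^3}{\sqrt N}
\Bigl(1+\max_{u,v\in\{x,y,e_i,e_j\}}|G_{uv}|\Bigr)^3,\\
|G^\tau x-Gx|&\le\frac{\xi_{ij}}{\sqrt N}\bigl(|Ge_i|+|Ge_j|\bigr)
\bigl(|G^\tau_{ix}|+|G^\tau_{jx}|\bigr).
\end{split}
\end{equation}
The second needs no iteration. Both hold for every $G^\#$.

In the rest of this appendix, constants denoted by $C$ do not depend on $p$.
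For $N^{-1/2}\le\psi\le1$ we define, with suprema over deterministic unit
vectors,
\begin{equation}
\Lambda_p=1+\sup_{x,y}\|G_{xy}\|_p,\qquad
\Theta_p=\Lambda_p+\frac1{\sqrt N\psi}\sup_x
\bigl\|\,|Gx|+|G^\dagger x|\,\bigr\|_p .
\end{equation}
We write $Y=O_*(\phi)$ if $\|Y\|_p\le Cp^C\Theta_{Cp}^C\,\phi$ for all
$p\ge1$. By the inequalities of H\"older and Minkowski, such bounds may be
multiplied and averaged. By (II), $\xi_{ij}=O_*(1)$. The next proof adapts
the isotropic moment method of Ref.~\cite{HKR}.

\begin{lemma}\label{L2}
For every fixed $0<\delta<1$ we have $Z_{xy}=O_*(\psi^{1-\delta})$,
uniformly in unit vectors $x,y$.
\end{lemma}

\begin{proof}
Let $\cD=(H+s)G=1+(z+s+iV)G$. It suffices to show
$\cD_{xy}=O_*(\psi^{1-\delta})$. Indeed, Lemma~\ref{L1}, applied to the
diagonal elements of $G$ in an eigenbasis of $V$, then gives the same bound
for $s-m$, and $Z=\cM((s-m)G-\cD)$.

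Put $d=\cD_{xy}=x^\dagger y+(z+s)G_{xy}+iG_{Vx,y}$ and $F=d^{p-1}\bar d^p$
with an integer $p\ge2$. We apply Eq.~\eqref{IBP} to
\begin{equation}
\E|d|^{2p}=\sum_{i,j}\E\,H_{ij}\Phi_{ij}+\E\,sG_{xy}F,\qquad
\Phi_{ij}=\bar x_iG_{jy}F .
\end{equation}
The term with $\partial_{ji}G_{jy}$ cancels $\E\,sG_{xy}F$. The term with
$\kappa\partial_{ij}G_{jy}$ is
$-\kappa N^{-1}(G\bar x)^T(Gy)F=O_*(\psi^2)F$. Since $s$ is an average of
elements of $G$, a first derivative of $d$ or $\bar d$ is a combination of
averages of $G^\#_{ui}G^\#_{jv}$ or $G^\#_{uj}G^\#_{iv}$. The vectors $u,v$
are deterministic and bounded, and the coefficients are $O_*(1)$ and
independent of $i,j$. Against $\bar x_iG_{jy}$, the sum over $i$ gives an
element of $G^\#$, and the sum over $j$ is $O_*(N\psi^2)$. These terms
contribute $p\,O_*(\psi^2)|d|^{2p-2}$.

For the remainder put
\begin{equation}
r_i=\frac{1+|Ge_i|+|G^\dagger e_i|}{\sqrt N}+|G_{xi}|+|G_{Vx,i}|+|G_{iy}| .
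\end{equation}
Then $r_i=O_*(1)$, and the Euclidean norm is $|r|=O_*(\sqrt N\psi)$. By
Eq.~\eqref{pert}, the following bounds hold at every $H^\tau$ up to factors
$O_*(1)$. The element $G_{jy}$ is bounded by $r_j$. Its first two
derivatives and the second derivatives of $d$ are bounded by $r_i+r_j$. The
first derivatives of $d$ are bounded by $r_ir_j$, and $d$ changes by at most
$N^{-1/2}$. So there are $K_{ij}=O_*(1)$ such that, with
$\hat d=|d|+K_{ij}\psi$,
\begin{equation}
\begin{split}
[\Phi_{ij}]_2&\le p^2K_{ij}|x_i|\bigl((r_i+r_j)\hat d^{\,2p-1}
+r_j(r_i+r_j)\hat d^{\,2p-2}+r_ir_j^2\,\hat d^{\,2p-3}\bigr),\\
[\Phi_{ii}]_1&\le pK_{ii}|x_i|r_i
\bigl(\hat d^{\,2p-1}+\hat d^{\,2p-2}\bigr).
\end{split}
\end{equation}
Where $K_{ij}\le\psi^{-\delta}$, we replace $K_{ij}$ by $\psi^{-\delta}$ and
sum. By the Cauchy--Schwarz inequality, the three coefficients in the first
line, summed with weight $N^{-3/2}|x_i|$, are at most $2(|r|/\sqrt N)^l$
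for $l=1,2,3$. In the second line, $N^{-1}\sum_i|x_i|r_i=O_*(\psi^2)$. The
indicator of $K_{ij}>\psi^{-\delta}$ is at most
$\psi^3K_{ij}^{3/\delta}=O_*(\psi^3)$. For this part we use H\"older's
inequality for each pair $i,j$ separately. The weights $N^{-3/2}|x_i|$ and
$N^{-1}|x_i|$ each have total mass at most one.

Altogether, with $\lambda=\|d\|_{2p}$ and
$\lambda_0=Cp^C\Theta_{Cp}^C\psi^{1-\delta}$,
\begin{equation}
\lambda^{2p}\le\sum_{l=1}^3\lambda_0^l(\lambda+\lambda_0)^{2p-l}.
\end{equation}
If $\lambda>10p\lambda_0$, the right side is at most
$e\lambda^{2p}\sum_{l}20^{-l}<\lambda^{2p}$. Hence $\lambda\le10p\lambda_0$,
which is the claim for $d$.
\end{proof}

\begin{lemma}\label{L3}
$\Lambda_p\le C_p$ for all $\eta\ge1/N$.
\end{lemma}

\begin{proof}
We use the idea of Ref.~\cite{CMS} to lower the order of the moment together
with $\eta$. The Ward identity gives
$|\partial_\eta G_{xx}|\le|G_{xx}|/\eta$. By integration and polarization,
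\begin{equation}\label{mono}
\Lambda_p(\eta)\le2Q\Lambda_p(Q\eta)\qquad\text{for }Q\ge1 .
\end{equation}
For $\psi=(N\eta)^{-1/2}$ it also gives $\Theta_p\le3\Lambda_p$. By
Lemma~\ref{L2} with $\delta=1/2$, there is thus a constant $L\ge2$ with
\begin{equation}\label{boot}
\Lambda_p(\eta)\le L+Lp^L\Lambda_{Lp}(\eta)^L(N\eta)^{-1/4},
\qquad 1/N\le\eta\le1 .
\end{equation}
Let $p(\eta)=(N\eta)^{1/(8L)}$ and $Q=L^{8L}$, so that $p(Q\eta)=Lp(\eta)$.
We claim that $\Lambda_{p(\eta)}(\eta)\le L+1$ for $N\eta\ge C_1$. This is
clear for $\eta\ge1$. If it holds at $Q\eta$, Eqs.~\eqref{mono}
and~\eqref{boot} give
$\Lambda_{p(\eta)}(\eta)\le L+L(2Q(L+1))^L(N\eta)^{-1/8}$. This is at most
$L+1$ for large $C_1$, and the claim follows by induction. It bounds
$\Lambda_p$ for $N\eta\ge\max(C_1,p^{8L})$. Equation~\eqref{mono} covers the
remaining $\eta$.
\end{proof}

\textit{Appendix C: Two resolvents} --- Let $\eta=n^\varepsilon/N$. Suppose
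that for some $n^{-1/2}\le\psi\le n^{-\varepsilon/2}$
\begin{equation}\label{hyp}
|G^\#x|\prec\sqrt N\psi\qquad\text{uniformly in unit vectors }x,
\end{equation}
and put $q=n\psi^2\ge1$. By the Ward identity and Lemma~\ref{L3}, this is
true for $\psi=n^{-\varepsilon/2}$. From Lemma~\ref{L2} and
$\|G\|^2\le\sum_i|Ge_i|^2$, Eq.~\eqref{hyp} implies
\begin{equation}\label{cons}
Z_{xy}\prec\psi,\qquad\|G\|\prec N\psi .
\end{equation}
For Proposition~\ref{P1} we therefore have to prove Eq.~\eqref{hyp} with
$q=1$. Equations for products of two resolvents are a standard tool, see
\textit{e.g.} Ref.~\cite{CES}. We derive one for $G^\dagger VG$ and compare
it with the Ward identity. This is the way unitarity fixes the normalization
in the Hauser--Feshbach formula.

Let $y$ be a unit vector. We treat two cases together, the second only for
$\kappa\ne0$ and $q=1$:
\begin{equation}
(G',B,\zeta_0)=\bigl(G^\dagger,\,V,\,|\cM y|^2\bigr)\qquad\text{or}\qquad
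(G',B,\zeta_0)=\Bigl(G^T,\,\theta\cdot1,\,
\frac{\theta(\cM^2)_{yy}}{1-\kappa\av{\cM^2}}\Bigr).
\end{equation}
In both cases $B\ge0$ commutes with $\cM$, and
\begin{equation}\label{B}
\|B\|\le C,\qquad\av B\le C\theta,\qquad|B^{1/2}G^\#x|\prec1,\qquad
\|B^{1/2}G^\#\|^2\le\sum_j|B^{1/2}G^\#e_j|^2\prec N .
\end{equation}
The third bound is the Ward identity in the first case and Eq.~\eqref{hyp}
in the second. Put $\zeta=\theta(G'G)_{yy}\prec q$ and
$\ell_i=(G'B\cM)_{yi}$.

\begin{lemma}\label{L4}
For smooth bounded $F$ with bounded derivatives,
\begin{equation}\label{two}
|\E(\zeta-\zeta_0)F|\le\E\bigl[O_\prec(\psi q)|F|\bigr]
+\frac CN\Bigl|\sum_{i,j}\E\,\ell_iG_{jy}
(\partial_{ji}+\kappa\partial_{ij})F\Bigr|
+C\bigl|\cR[\ell_iG_{jy}F]\bigr| .
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{Ward},
$(G'BG)_{yy}=(G'B\cM)_{yy}-m(G'B\cM G)_{yy}-\sum_{i,j}H_{ij}\ell_iG_{jy}$.
We multiply by $F$ and apply Eq.~\eqref{IBP}. Up to the last two terms of
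Eq.~\eqref{two}, this replaces $(G'BG)_{yy}$ by
\begin{equation}\label{repl}
(G'B\cM)_{yy}+\kappa'\av{G'B\cM}(G'G)_{yy}+(s-m)(G'B\cM G)_{yy}
+\frac1N(Gy)^T(\kappa G+\kappa''G')B\cM\,G'^T\bar y .
\end{equation}
Here $(\kappa',\kappa'')=(1,\kappa)$ in the first case and $(\kappa,1)$ in
the second. The last term occurs only for $\kappa\ne0$, when $B$ and $\cM$
are symmetric. By Eqs.~\eqref{hyp}, \eqref{cons} and~\eqref{B}, the last two
terms are $O_\prec(\psi)$. Replacing $G'$ by $\cM^\dagger$ or $\cM$,
respectively, changes $(G'B\cM)_{yy}$ by $O_\prec(\psi)$. It changes
$\av{G'B\cM}$ by $O_\prec(\theta\psi)$, as one sees in an eigenbasis of $V$.

In the second case $(G'BG)_{yy}=\zeta$, while Eq.~\eqref{repl} equals
$\theta(\cM^2)_{yy}+\kappa\av{\cM^2}\zeta+O_\prec(\psi)$. The claim follows
from Eq.~\eqref{gap}. In the first case Eq.~\eqref{repl} equals
$(V|\cM|^2)_{yy}+\rho\zeta+O_\prec(\psi q)$ by Eq.~\eqref{T}. On the other
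hand, the Ward identity, $\Im\cM=(\eta+\Im m+V)|\cM|^2$ and
$\eta/\theta\le\psi$ give
\begin{equation}
(G^\dagger VG)_{yy}=\Im G_{yy}-\frac\eta\theta\,\zeta
=(V|\cM|^2)_{yy}+\rho\zeta_0+O_\prec(\psi q).
\end{equation}
We subtract and divide by $\rho$.
\end{proof}

We now prepare the estimate of the remainder in Eq.~\eqref{two}. Put
\begin{equation}
\beta_i=|Be_i|,\qquad\hat\ell_i=|\ell_i|+N^{-1/2}\beta_i,\qquad
P_{ji}=|(G'B\cM)_{ji}|,\qquad r_i=N^{-1/2}+|G_{iy}|+|G'_{yi}| .
\end{equation}
By Eqs.~\eqref{hyp} and~\eqref{B}, we have $|\beta|^2\le Cn$,
$|\hat\ell|\prec1$, $\sum_{i,j}P_{ji}^2\prec N$ and $|r|\prec\sqrt N\psi$. A
first derivative of $\ell_i$ is $-G'_{yj}(G'B\cM)_{ii}$ or
$-G'_{yi}(G'B\cM)_{ji}$. A second derivative is bounded by
$O_\prec(1)\beta_i(r_i+r_j)$, and it multiplies the undifferentiated
$G_{jy}$. By Eq.~\eqref{pert}, $\ell_iG_{jy}$ and its first two derivatives
are therefore bounded at every $H^\tau$ by $K_{ij}\omega_{ij}$, where
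$K_{ij}\prec1$ and
\begin{equation}
\omega_{ij}=\hat\ell_i(r_i+r_j)+\beta_ir_j(r_i+r_j)+P_{ji}r_i\quad(i\ne j),
\qquad\omega_{ii}=(\hat\ell_i+\beta_i)r_i .
\end{equation}
We claim that for any family $K_{ij}\prec1$
\begin{equation}\label{omega}
\frac1N\sum_iK_{ii}\omega_{ii}+\frac1{N^{3/2}}\sum_{i\ne j}K_{ij}\omega_{ij}
\prec\psi+\sqrt n\,\psi^2\le2\psi q .
\end{equation}
For $K_{ij}=1$ this is the Cauchy--Schwarz inequality. In general write
$K_{ij}\le n^\delta+K'_{ij}$, where $K'_{ij}$ is the part on the event
$K_{ij}>n^\delta$. Then $K'_{ij}\prec n^{-D}$ for every $D$. For this part
we absorb $r_i,r_j\prec1$ into $K'_{ij}$ and apply the Cauchy--Schwarz
inequality with $\sum_{i,j}(\hat\ell_i+\beta_i+P_{ji})^2\prec Nn$ and
$|\hat\ell+\beta|^2\prec n$. Its contribution is $O_\prec(n^{1/2-D})$.

\begin{proof}[Proof of Proposition~\ref{P1}]
Take the first case, in which $\zeta$ is real, and
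$F=(\zeta-\zeta_0)^{2p-1}$ with an integer $p\ge2$. We have
\begin{equation}
\partial_{ij}\zeta=-\theta\bigl(G^\dagger_{yi}(G^\dagger G)_{jy}
+(G^\dagger G)_{yi}G_{jy}\bigr).
\end{equation}
In the middle term of Eq.~\eqref{two}, $\ell$ is thus paired with $Gy$ or
with $G^\dagger Gy$, or, only if $\kappa\ne0$, with their conjugates. For
$Gy$, the sum over $i$ is $O_\prec(1)$, and the sum over $j$ is at most
$\|G\||Gy|^2\prec N^2\psi^3$. For $G^\dagger Gy$, the sum over $i$ is
$O_\prec(N\psi)$ by Eq.~\eqref{B}, and the sum over $j$ is
$O_\prec(N\psi^2)$. With the factor $\theta/N$, both give $O_\prec(\psi q)$.

Each term in a derivative of $\zeta$ contains one factor
$\theta(G^\dagger G)_{uv}$ with $u,v\in\{y,e_i,e_j\}$. By Eq.~\eqref{pert},
these derivatives are $O_\prec(q)$ at every $H^\tau$, and $\zeta$ changes by
$O_\prec(N^{-1/2}q)$. As after Eq.~\eqref{omega}, the terms in which this
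change exceeds $n^\delta\psi q$ contribute $O(n^{-D})$. From
Eqs.~\eqref{two}, \eqref{R2} and~\eqref{omega} we get
\begin{equation}
\E(\zeta-\zeta_0)^{2p}\le\sum_{l=1}^3\E\Bigl[O_\prec(\psi q^l)
\bigl(|\zeta-\zeta_0|+n^\delta\psi q\bigr)^{2p-l}\Bigr]+O(n^{-D}).
\end{equation}
H\"older's inequality gives $\zeta-\zeta_0\prec\psi^{1/3}q$, hence
$\theta|Gy|^2\prec1+n^{-\varepsilon/6}q$. The pair $(H^T,V^T)$ satisfies the
same assumptions, and $|G^\dagger y|=|G^T\bar y|$. So the same bound holds
for $G^\dagger$ and for the transposes. Thus Eq.~\eqref{hyp} holds with $q$
replaced by $\max(1,n^{-\varepsilon/6}q)$. After at most
$\lceil6/\varepsilon\rceil$ such steps we have $q=1$.
\end{proof}

\textit{Appendix D: Remainders for the characteristic function} --- We prove
Proposition~\ref{P2}. Let $x=w_a$, $y=w_b$, and let $U$ and $F$ be as in
Eq.~\eqref{U}. Each derivative of $F$ costs at most one factor $1+|k|$,
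which we suppress. For a small $\delta>0$ put
\begin{equation}
\psi=n^{\delta-1/2},\quad u_i=|x_i|+|y_i|,\quad\hat u_i=u_i+\psi,\quad
o_i=|x_iy_i|,\quad v=\hat u_i+\hat u_j,\quad J=\sqrt n\,u_iu_j,\quad
I=\sqrt n(o_i+o_j).
\end{equation}
Here $\lesssim$ denotes a bound on every $L^p$ norm up to a constant, with
no hidden power of $n$. By Eq.~\eqref{pert} and $N^{-1/2}\le\psi$, the
pointwise bounds below also hold for the supremum over $H^\tau$.

We call \emph{edge at} $i$ a component $x_i$ or $y_i$, its conjugate, or an
element of $G^\#$ or $Z$ between $e_i$ and one of $x,y$. Since $x$ and $y$
are eigenvectors of $\cM$, Proposition~\ref{P1} bounds an edge by
$|x_i|+\psi$ or $|y_i|+\psi$, according to its other end. Moreover
$Z_{jy}\lesssim\psi$, and all elements of $G$ are $\lesssim1$. It follows
that every derivative of $Z_{jy}$ is $\lesssim|y_i|+|y_j|+\psi$, that
$\partial U\lesssim J+n^\delta v$, and that
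$\partial^2U,\partial^3U\lesssim J+n^\delta v+I$. Consequently
\begin{equation}\label{dF}
\partial F\lesssim n^\delta(1+J),\qquad
\partial^2F\lesssim n^{2\delta}(1+J^2)+I,\qquad
\partial^3F\lesssim n^{3\delta}(1+J)(1+J^2+I).
\end{equation}
We will use $n\le N$, $\sum_io_i\le1$, $\sum_iu_i^2\le4$ and
\begin{equation}\label{sums}
\sum_i|x_i|\le\sqrt N,\quad\sum_i|x_i|\hat u_i\lesssim\sqrt N\psi,\quad
\sum_i|x_i|\hat u_i^2\lesssim1+\sqrt N\psi^2,\quad
\sum_j\hat u_j^2\lesssim N\psi^2,\quad\sum_j\hat u_j^3\lesssim1+N\psi^3 .
\end{equation}

\begin{proof}[Proof of Eqs.~\eqref{P2a} and~\eqref{P2b}]
We use Lemma~\ref{L4} with $q=1$. Its first term is $O_\prec(n^{-1/2})$. In
the middle term we insert Eq.~\eqref{U}. The sum over $i$ is $O_\prec(1)$ by
Eq.~\eqref{B}, and the sum over $j$ is $O_\prec(1/\theta)$. With the
prefactor $\sqrt n/N$ this is $O_\prec(n^{-1/2})$.

In the remainder~\eqref{R2}, $F$ and its first two derivatives are
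$O_\prec(1+J^2+I)$. The summand $1$ contributes $O_\prec(n^{-1/2})$ by
Eq.~\eqref{omega}. With $J^2$ we bound all other factors by $O_\prec(1)$ and
obtain $O_\prec(nN^{-3/2})$. The summand $I$ occurs only when both
derivatives act on $F$. It multiplies $O_\prec(1)\hat\ell_i\hat u_j$. We use
$\hat\ell_i\prec1$ and $\sum_j\hat u_j\lesssim N\psi$ for the part with
$o_i$, and $|\hat\ell|\prec1$ for the part with $o_j$. This gives
$O_\prec(\sqrt nN^{-3/2}(N\psi+\sqrt N))$. For $i=j$ only first derivatives
occur, and $J$ contributes $O_\prec(\sqrt n/N)$. As $\delta$ is arbitrary,
all these terms are $O_\prec(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{P2c}]
We multiply Eq.~\eqref{R3} for $\Phi_{ij}=\bar x_iZ_{jy}F$ by $\sqrt n$ and
estimate its three terms.

\emph{Diagonal terms.} We have
$\partial(Z_{iy}F)\lesssim n^{C\delta}\hat u_i$. By Eq.~\eqref{sums} their
contribution is $\lesssim n^{C\delta}N^{-1/2}$.

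\emph{Third derivatives.} We use Eq.~\eqref{dF} and
$\psi(1+J+I)\lesssim n^\delta v\lesssim n^\delta$. Leibniz's rule gives
\begin{equation}
\partial^3(Z_{jy}F)\lesssim n^{C\delta}(v+J^2)+(|y_i|+|y_j|)I
\lesssim n^{C\delta}(v+J^2)+\sqrt n\bigl(|y_i|o_i+u_iu_j+u_j^2\bigr).
\end{equation}
We sum with weight $\sqrt nN^{-2}|x_i|$. The term $|y_i|o_i$ gives
$\theta\sum_io_i^2$. The others give $O(n^{C\delta}N^{-1/2})$, because
\begin{equation}
\sum_{i,j}|x_i|v\lesssim N^{3/2}\psi,\qquad\sum_{i,j}|x_i|J^2\lesssim n,
\qquad\sum_{i,j}|x_i|(u_iu_j+u_j^2)\lesssim\sqrt N .
\end{equation}

\emph{Second derivatives.} These carry the weight
$\sqrt nN^{-3/2}c_{ij}\bar x_i$. Each term of $\partial^2(Z_{jy}F)$ is $F$
times a product in which the index $j$ occurs three times and $i$ twice.
There are three possibilities.

(a) The product contains $G^\#_{ij}$ or $G^\#_{ji}$. This factor is
$\lesssim g_{ij}=|\cM_{ij}|+|\cM_{ji}|+\psi$. For fixed $i$, $g_{ij}$ obeys
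the last two bounds of Eq.~\eqref{sums} in place of $\hat u_j$. If both
derivatives act on $Z_{jy}$, the product is $\lesssim g_{ij}v$. Otherwise it
is $\lesssim\sqrt n\,g_{ij}\hat u_i\hat u_j^2$. By H\"older's inequality the
weighted sums are $\lesssim\sqrt n\psi^2$ and $\lesssim\theta\psi+n\psi^4$.

(b) The product has three edges at $j$. Then $Z_{jy}$ is undifferentiated,
and the product is $\lesssim\sqrt n\,\psi\hat u_j^2$ or
$\lesssim n\psi\hat u_i^2\hat u_j^2$. The weighted sums are
$\lesssim n\psi^3$ and $\lesssim n^{3/2}\psi^4$.

(c) The index $j$ occurs in one factor $G^\#_{jj}$ and in one edge. Here we
sum over $j$ before taking absolute values. Replacing $G^\#_{jj}$ by its
deterministic approximation costs
$\lesssim\kappa_3\psi\sum_j\hat u_j\lesssim\kappa_3N\psi^2$. After this
replacement, the edge is summed against a deterministic vector with
components $O(\kappa_3)$. The deterministic part of the edge gives
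$O(\kappa_3\sum_ju_j)$. The fluctuating part is an element of $Z$, or its
conjugate, with a deterministic vector of length $O(\kappa_3\sqrt N)$. It is
$\lesssim\kappa_3\sqrt N\psi\le\kappa_3N\psi^2$. The remaining factor is
$G^\#_{ii}$ or $\sqrt n$ times two edges at $i$, and
$\sum_i|x_i|(1+\sqrt n\hat u_i^2)\lesssim\sqrt N$. Hence the weighted sum is
\begin{equation}
\lesssim\frac{\sqrt n}N\,\kappa_3\Bigl(\sum_ju_j+N\psi^2\Bigr)
\lesssim\kappa_3\sqrt{\frac\theta N}\sum_ju_j+\sqrt n\,\psi^2 .
\end{equation}

The contributions $\theta\sum_io_i^2$ and
$\kappa_3\sqrt{\theta/N}\sum_ju_j$ make up $\Delta$. All others are
$O(n^{C\delta-1/2})$ with an absolute constant $C$ in the exponent. We
choose $\delta\le\varepsilon/C$.
\end{proof}

\end{document}
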